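\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\gen}{\mathrm{gen}_W}

\begin{document}

\title{Switching and Reuse: Near-Tight Time-Uniform Generalization Bounds for Replay-Based Continual Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A replay learner trains on the same stored examples during every later task, and existing generalization bounds for replay with noisy gradients charge for each of these passes. We show that this charge can be removed. Consider Langevin dynamics on any bounded non-convex loss, with example weights that follow an arbitrary schedule. Replacing one example moves the law of the final model by $\widetilde O(v\sqrt{1+\Omega})$ in Hellinger distance, where $v$ is the total variation of that example's weight and $\Omega$ is the sum of these variations over all examples. The bound does not involve the training time, the number of tasks, the dimension, gradient norms or a mixing time. Together with a lower bound, it determines the worst-case task-averaged generalization gap of replay up to logarithms. The gap is $\min\{1,\sqrt{\beta A/N},\beta\sqrt{\beta A}/N\}$, where $\beta$ is the inverse temperature and $N$ the total memory. Over $T$ tasks, $A\asymp\log T$ if all tasks are weighted equally, and $A\asymp T$ if the current task always has half of the weight. For $\beta\ge\sqrt N$ the bounds match up to constants. The upper bounds extend to mini-batch SGLD, with a correction governed by the sum of squared step sizes.
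\end{abstract}

\section{Introduction}
In continual learning (CL), tasks arrive one at a time and the learner must remain accurate on all of them. Replay stores a few examples of each task and trains on them for the rest of the learner's life \cite{rolnick,chaudhry}. An exemplar may be used an unlimited number of times, so it is natural to ask how far the learner can overfit its buffer \cite{verwimp}.

Gong, Zhang, Wen and Liu \cite{gong} study this question for $T$ tasks with $m$ exemplars each. They bound the generalization gap by a layer-wise drift term plus a dependence term with prefactor $\sqrt{T/m}$. For stochastic gradient Langevin dynamics (SGLD), they control the dependence by a budget summed over every step of every task. This budget grows without limit as training continues. Their analysis therefore leaves open whether dependence really accumulates under reuse, and what the true order of the gap is.

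We answer both questions for Langevin training. Dependence does accumulate, but it is governed by changes in the weights of the examples. The time for which a weight is held plays no role, and neither does the number of tasks across which it is held.

There are two obstacles. First, a non-convex diffusion can take exponentially long to mix, so the model at the end of a task need not resemble a Gibbs sample. Second, a moving objective has no stationary law and no single self-adjoint generator. Analyzing the tasks separately and then composing does not suffice. An exemplar from the middle of the stream has weight about $\beta/(Tm)$ during about $T/2$ tasks, and the usual composition rule multiplies its influence by $\sqrt T$. Avoiding this factor requires cancellation between tasks. We obtain it by writing the influence of an example as the signed area enclosed by a path in a Hilbert space.

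Our contributions are the following.
\begin{itemize}
\item For every weight schedule, we bound the influence of an example in terms of weight variations alone (Theorem~\ref{thm:main}).
\item We determine the worst-case gap of replay up to logarithms, and up to constants at low temperature (Theorem~\ref{thm:replay}). The lower bound uses an effect that has no single-task counterpart: switching between tasks stores free energy, which can later be spent on memorizing the buffer.
\item We bound the layer-wise drift and dependence terms of \cite{gong}, at every depth, uniformly in training time (Corollary~\ref{cor:layer}).
\item We extend the upper bounds to mini-batch SGLD with finite step sizes (Theorem~\ref{thm:sgld}).
\end{itemize}

\section{Related Work}
\subsection{Replay-based continual learning}
Peng, Giampouras and Vidal \cite{peng} give generalization bounds for rehearsal in terms of the buffer size. Chen, Papadimitriou and Peng \cite{chen} prove memory lower bounds for arbitrary continual learners. The closest works are the information-theoretic analyses of Wen et al.\ \cite{wen} and Gong et al.\ \cite{gong}, whose buffer model and generalization gap we adopt. Their SGLD bounds grow with the number of steps and come without lower bounds.

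\subsection{Information-theoretic analysis}
Most bounds for SGLD add up a divergence along the trajectory \cite{xu,pensia,mou,negrea}. Time-uniform bounds are known for a fixed objective on $n$ examples. They involve gradient norms or mixing constants in \cite{mou,farghly,futami}, and the $1/n$ bound of Li, Luo and Qiao \cite{li} carries a factor $e^{4\beta}$. Harel et al.\ \cite{harel} remove these quantities and obtain the rate $\sqrt{\beta/n}$ from the monotonicity of relative entropy. Maurer, Mirzaei and Pontil \cite{maurer} refine that bound. Our information bound \eqref{eq:info} is the argument of \cite{harel} applied task by task. The stability bound \eqref{eq:stab} and the lower bound need different methods. Xin, Zhan and Zhang \cite{xin} study how well Langevin dynamics tracks a moving target, using log-Sobolev inequalities.

\subsection{Response and dissipation}
In stochastic thermodynamics, entropy production is known to bound the response to a rescaling of time or of kinetic rates \cite{dechant,ptaszynski}. Lemma~\ref{lem:time} is an inequality of this kind. Replacing an example changes the energy landscape itself, which produces a further term. We control that term with the Madelung transform \cite{madelung} and the bisection argument familiar from Young integration \cite{young} and the Rademacher--Menshov theorem. The lower bound uses fingerprinting with a Beta prior, following Steinke and Ullman \cite{steinke}. That mini-batch noise enters only at second order was observed by Das, Nagaraj and Raj \cite{das}.

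\section{Problem Setup and Weight Schedules}
\textbf{Notations.} The letters $C,c$ denote positive absolute constants that may change between lines. We write $\gamma=\mathcal N(0,I_d)$, $\osc f=\sup f-\inf f$, and $H(p,q)=\|\sqrt p-\sqrt q\|_2$ for the Hellinger distance. Laws are identified with their densities. The space $C_b^\infty$ consists of the bounded smooth functions whose derivatives are all bounded.

\subsection{Replay-Based Continual Learning}
Task $t\in[T]$ supplies $n$ i.i.d.\ examples $D^t$ from a law $\mathcal D_t$, independently across tasks. The buffer keeps a uniformly random subset $M^t\subset D^t$ of size $m$. Put $N=Tm$ and $S=(M^1,\dots,M^{T-1},D^T)$.

The loss $\ell(x,z)$ of a parameter $x\in\mathbb R^d$ takes values in $[0,1]$. We assume $\ell(\cdot,z)\in C_b^\infty$, but the size of the derivatives enters only in Section~\ref{sec:sgld}. With $\hat L_D$ the average loss on a set $D$, the gap of the final parameter $W$ is
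\[
\gen=\E\Big[\sum_{i=1}^T\E_{Z\sim\mathcal D_i}\ell(W,Z)-\sum_{i<T}\hat L_{M^i}(W)-\hat L_{D^T}(W)\Big].
\]

\subsection{Langevin Training on a Moving Objective}
Index all examples by $j$. A \emph{weight schedule} is an array $w_{t,j}\ge0$, with $w_{0,j}=0$, chosen independently of the data and the training noise. In phase $t$ the learner runs
\begin{equation}\label{eq:sde}
dX_s=-\big(X_s+\nabla V_t(X_s)\big)ds+\sqrt2\,dB_s,\qquad V_t=\sum_jw_{t,j}\,\ell(\cdot,Z_j),
\end{equation}
for an arbitrary duration $\tau_t\ge0$. The first phase starts from $\gamma$, each later phase starts where the previous one ended, and $W$ is the final state. The weight decay matches the initialization, as in \cite{li,harel}. Other initial variances reduce to this one by rescaling. Define the \emph{variations}
\[
v_j=\sum_t|w_{t,j}-w_{t-1,j}|,\qquad \Omega=\sum_jv_j .
\]

Conditionally on the stored indices, replay at inverse temperature $\beta$ is the schedule
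\begin{equation}\label{eq:replay}
V_t=\beta\Big[\alpha_t\hat L_{D^t}+\frac{1-\alpha_t}{t-1}\sum_{i<t}\hat L_{M^i}\Big],\qquad \alpha_1=1 .
\end{equation}
Let $A=\sum_{t\le T}\alpha_t$. We consider the two usual choices.

\emph{(i) Balanced replay} has $\alpha_t=1/t$, so $A\asymp\log T$. This is the weighting analyzed in \cite{gong}.

\emph{(ii) Fixed-ratio replay} has $\alpha_t=1/2$ for $t\ge2$, so $A\asymp T$. It pairs each current batch with a replay batch of equal size. In this case we assume $n\ge N/2$.

\section{A Variation Bound for Replay Generalization}
\subsection{Main Bound: The Influence of One Example}
\begin{theorem}[Variation Bound]\label{thm:main}
Fix any weight schedule and any durations. Let $p,p'$ be the laws of $W$ for two datasets that differ only in example $j$, where $v_j>0$. Then
\begin{equation}\label{eq:stab}
H(p,p')\le C\,v_j\sqrt{1+\Omega}\;\log\Big(2+\frac{1+\Omega}{v_j}\Big).
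\end{equation}
Moreover, for every dataset,
\begin{equation}\label{eq:info}
\KL(p\,\|\,\gamma)\le2\Omega .
\end{equation}
\end{theorem}

An example that is given a weight once and keeps it for a million tasks has the same $v_j$ as one that keeps it for a single task. The theorem also applies outside CL. Annealing on $n$ examples, with any increasing sequence of inverse temperatures ending at $\beta\ge1$, has $v_j=\beta/n$ and $\Omega=\beta$. Its gap is therefore $O(\beta^{3/2}\log(2n)/n)$.

The proof has the following shape. Let $p_s$ be the law of $X_s$, and let $g_s$ be the conditional expectation of a test function $g(W)$ given $X_s$. Adding $\theta h$ to the potential changes $\E g(W)$ at a rate whose main part is $-\iint h\,p_s\,\partial_sg_s\,dx\,ds$. For any $\lambda>0$, the path $\psi_s=\sqrt{p_s}\,e^{i\lambda g_s}$ satisfies $\lambda p_s\partial_sg_s=\im(\bar\psi_s\partial_s\psi_s)$, so this rate is a signed area divided by $\lambda$. We show that $\psi$ has quadratic variation $O(\Omega+\lambda^2\E g^2)$ along every partition of time, although the generator keeps changing. Bisection bounds the area by the same quantity up to a logarithm, and optimizing $\lambda$ gives $\sqrt\Omega$.

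\subsection{The Worst-Case Gap of Replay}
Let $\mathsf G$ be the supremum of the task-averaged gap $|\gen|/T$ over dimensions, losses, task laws and durations.

\begin{theorem}[Replay Gap]\label{thm:replay}
Consider balanced or fixed-ratio replay. If $T\ge2$ and $\beta\ge1$, then $I(S;W)\le8\beta A$ and
\begin{equation}\label{eq:upper}
\mathsf G\le C\min\Big\{1,\ \sqrt{\frac{\beta A}N},\ \frac{\beta\sqrt{\beta A}}N\log T\log N\Big\}.
\end{equation}
If $T\ge12$ and $\beta\ge C\log N$, then
\begin{equation}\label{eq:lower}
\mathsf G\ge c\min\Big\{1,\ \sqrt{\frac{\beta A}N},\ \frac{\beta\sqrt{\beta A}}N\Big\}.
\end{equation}
\end{theorem}

\textbf{Buffer size.} Under balanced replay, the gap summed over all $T$ tasks is $\widetilde O(\beta^{3/2}/m)$. At a fixed temperature it decays as $1/m$ up to logarithms, and grows only polylogarithmically in $T$. The corresponding prefactor in \cite{gong} is $\sqrt{T/m}$.

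\textbf{Accumulation.} Suppose that \eqref{eq:lower} applies and $\sqrt N\le\beta\le N/A$. Since $|\gen|/T\le\sqrt{I(S;W)/(2N)}$, the worst-case value of $I(S;W)$ is $\Theta(\beta\log T)$ for balanced replay and $\Theta(\beta T)$ for fixed-ratio replay. Training from scratch on the same final objective gives at most $2\beta$, by \eqref{eq:info}. Information inherited from earlier tasks is thus a real effect, and these are its exact orders.

\textbf{Mixing ratio.} Until the gap saturates, fixed-ratio replay can overfit more than balanced replay by a factor $\sqrt T$, up to logarithms. This holds however large $n$ is.

In the construction for \eqref{eq:lower}, the relevant exemplars have $v_j\asymp\beta/N$, and $\Omega\asymp\beta A$. Taking $\beta\le\sqrt N$ shows that \eqref{eq:stab} is tight up to its logarithm. In particular, $\Omega$ cannot be replaced by the height $\max_t\osc V_t\le\beta$ of the landscape.

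\subsection{Layer-wise Consequences}
Suppose that $W$ parametrizes a layered network. For a split layer $l$, let $\mathcal K^{(l)}$ be the replay-centroid drift of \cite{gong}, and let $\mathcal S^{(l)}+\mathcal P^{(l)}-\mathcal R^{(l)}+\mathcal C^{(l)}$ be its dependence term. The definitions are recalled in the proof.

\begin{corollary}[All Layers]\label{cor:layer}
In the setting of \eqref{eq:upper}, for every $l$ and all durations,
\[
(T-1)m\,\mathcal K^{(l)}+\mathcal S^{(l)}+\mathcal P^{(l)}-\mathcal R^{(l)}+\mathcal C^{(l)}\le8\beta A .
\]
\end{corollary}

\section{Finite Step Sizes: An SGLD Instantiation}\label{sec:sgld}
Now let the schedule be indexed by steps $k=1,\dots,K$. A mini-batch is a fresh random vector $\hat w_k\ge0$, independent of the data, with $\E\hat w_{k,j}=w_{k,j}$ and $\sum_j\hat w_{k,j}\le\beta$, where $\beta\ge1$. Starting from $X_0\sim\gamma$, SGLD computes
\[
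X_k=(1-\eta_k)X_{k-1}-\eta_k\nabla\hat V_k(X_{k-1})+\sqrt{2\eta_k}\,\xi_k,\qquad \hat V_k=\sum_j\hat w_{k,j}\ell(\cdot,Z_j),\quad\xi_k\sim\gamma,
\]
and outputs $W=X_K$. Let $\Lambda$ be a common upper bound on $d$, $\beta^2\|\nabla\ell\|^2$ and $\beta\|\nabla^2\ell\|_{\mathrm{op}}$. Put $\mathcal E=\Lambda^4\sum_k\eta_k^2$.

\begin{theorem}[SGLD Bound]\label{thm:sgld}
If $0<\eta_k\le1/\Lambda$ for all $k$, then, in the notation of Theorem~\ref{thm:main},
\[
H(p,p')\le C\,v_j\sqrt{1+\Omega+\mathcal E}\,\log(2K),\qquad \KL(p\,\|\,\gamma)\le2\Omega+C\mathcal E .
\]
For replay, \eqref{eq:upper} holds with $\beta A+\mathcal E$ in place of $\beta A$ and $\log(2K)$ in place of $\log N$.
\end{theorem}

The per-step terms in the budgets of \cite{wen,gong} are of first order in $\eta_k$, whereas those in $\mathcal E$ are of second order. For $\eta_k=\Lambda^{-2}k^{-1/2}$, the elapsed time grows as $\sqrt K$ while $\mathcal E\le1+\log K$.

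\section{Limitations}
For $\beta<\sqrt N$, the bounds \eqref{eq:upper} and \eqref{eq:lower} differ by a factor of up to $\log T\log N$. We do not know whether the logarithm in \eqref{eq:stab} is necessary. The lower bound uses a purpose-built loss and very unequal durations, so it does not predict behavior on benchmarks. The upper bounds require a bounded loss, matched weight decay and a non-adaptive schedule, which excludes herding and stored logits. The SGLD bound is not uniform in $K$. Finally, a small gap implies small old-task risk only if the learner also fits its buffer, which we do not prove.

\section{Conclusion}
Under Langevin training, the influence of a replayed example is controlled by how much the example weights change, regardless of how long they are held. This determines the worst-case gap of replay up to logarithms. It also shows that the mixing ratio decides whether inherited information grows logarithmically or linearly in the number of tasks.

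\appendices
\section{Prerequisite Definitions and Lemmas}
For $V\in C_b^\infty$, let $\pi_V\propto e^{-V}\gamma$ and $L_V=\Delta-(x+\nabla V)\cdot\nabla$. Then
\[
\int fL_Vg\,d\pi_V=-\int\nabla f\cdot\nabla g\,d\pi_V,\qquad \|\log(\pi_V/\pi_{V'})\|_\infty\le\osc(V-V').
\]
The semigroup $e^{\eta L_V}$ and the resolvent $(1-\eta L_V)^{-1}$ are Markov kernels, reversible for $\pi_V$. The resolvent runs the diffusion for an independent exponential time of mean $\eta$. We use the standard facts that both kernels preserve $C_b^\infty$ and are differentiable under $V\mapsto V+\theta h$. Gaussian tails justify all integrations by parts.

\begin{lemma}[Hellinger distance]\label{lem:hell}
The distance $H$ dominates total variation and contracts under Markov kernels, and $H^2$ is jointly convex. In addition:

(i) For a probability density $p$ and a finite measure $q$, $H^2(p,q)\le\int p\log(p/q)+\int q-1$.

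(ii) If a differentiable family of positive densities satisfies $|\partial_\theta\int gp^\theta|\le D\|g\|_{L^2(p^\theta)}$ for all $g\in C_b^\infty$, then $H(p^\theta,p^{\theta'})\le D|\theta-\theta'|$.
\end{lemma}
\begin{proof}
The first sentence is standard. Part (i) follows from $\log x\ge2(1-x^{-1/2})$. In (ii), duality gives $4\|\partial_\theta\sqrt{p^\theta}\|_2^2=\int(\partial_\theta p^\theta)^2/p^\theta\le D^2$.
\end{proof}

\begin{lemma}[Changing a duration]\label{lem:time}
Let $p/\pi_V\in C_b^\infty$ be bounded away from zero, and put $p_s=pe^{sL_V}$. Then $H(p_s,p_{s'})\le\sqrt{\KL(p\|\pi_V)}\,|\log(s'/s)|$ for $s,s'>0$.
\end{lemma}
\begin{proof}
Put $u_r=p_r/\pi_V$ and $g_r=e^{(s-r)L_V}g$. By self-adjointness, $\partial_s\int gp_s=-\int\nabla u_r\cdot\nabla g_r\,d\pi_V$ for every $r\in[0,s]$. Integrating over $r$ and applying Cauchy--Schwarz gives
\[
s^2\Big(\partial_s\int gp_s\Big)^2\le\int_0^s\!\!\int\frac{|\nabla u_r|^2}{u_r}\,d\pi_V\,dr\cdot\int_0^s\!\!\int|\nabla g_r|^2p_r\,dr .
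\]
The first factor is the decrease of $\KL(p_r\|\pi_V)$ over $[0,s]$. The second is at most $\frac12\int g^2p_s$, by It\^o's formula. Now apply Lemma~\ref{lem:hell}(ii) with $\theta=\log s$.
\end{proof}

The next lemma takes the place of the spectral theorem when the potential moves.

\begin{lemma}[Endpoint comparison]\label{lem:comp}
Let $P=P_1\cdots P_r$, where $P_k$ is a semigroup or resolvent kernel for $V_k$. Suppose that $\omega:=\sum_{k\ge2}\osc(V_k-V_{k-1})\le1$. Put $\pi=\pi_{V_r}$ and $\mathsf R(dx,dy)=\pi(dx)P(x,dy)$. Then $\pi P\le e^{2\omega}\pi$, and all complex $\phi,\phi'\in L^2(\pi)$ satisfy
\[
\|\phi-\phi'\|_{L^2(\pi)}^2\le C\,\E_{\mathsf R}|\phi(X)-\phi'(Y)|^2 .
\]
\end{lemma}
\begin{proof}
Both claims are linear in $P$, so we may condition on the exponential times. Then $P$ describes a diffusion on some interval $[0,\tau]$, with piecewise constant generator $L_s$ and Gibbs law $\pi_s$. Let $\nu_s$ be its law when started from $\pi$. The quantity $\|\log(\nu_s/\pi_s)\|_\infty$ is initially at most $\omega$. It does not increase within a phase, and the switches increase it by at most $\omega$ in total. This proves the first claim. It also shows that $\nu_s$, $\pi_s$ and $\pi$ agree up to absolute factors.

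For the second claim it suffices to treat real $\phi,\phi'\in C_b^\infty$. Let $f_s(x)=\E[\phi'(Y)\mid X_s=x]$, so that $\partial_sf_s=-L_sf_s$ and $f_\tau=\phi'$. It\^o's formula gives
\[
\E_{\mathsf R}|\phi(X)-\phi'(Y)|^2=\|\phi-f_0\|_{L^2(\pi)}^2+2\int_0^\tau\|\nabla f_s\|^2_{L^2(\nu_s)}ds .
\]
It remains to show $\|f_0-f_\tau\|^2_{L^2(\pi)}\le CD$, where $D=\int_0^\tau\|\nabla f_s\|^2_{L^2(\pi)}ds$.

Choose $s_*$ with $\tau\|\nabla f_{s_*}\|_{L^2(\pi)}^2\le D$, and put $y(s)=\|f_s-f_{s_*}\|^2_{L^2(\pi_s)}$. Within a phase, $y'=2\int\nabla f_s\cdot\nabla(f_s-f_{s_*})\,d\pi_s$, so $\int|y'|\,ds\le CD$. At switch $k$, $y$ changes by a factor of at most $e^{\osc(V_k-V_{k-1})}$ in either direction. Since $y(s_*)=0$, we obtain $y(0),y(\tau)\le CD$. The triangle inequality completes the proof.
\end{proof}

Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

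\begin{lemma}[A thin barrier]\label{lem:barrier}
Let $b\ge0$ and $0<\varepsilon\le1$. Run \eqref{eq:sde} in one dimension with potential $b\chi(x/\varepsilon)$. Start it from a sub-probability measure bounded by $e^2\pi$, where $\pi=e^{-b\chi(\cdot/\varepsilon)}\gamma$. Then
\[
\Pr(\sgn X_\tau\ne\sgn X_0)\le C\Big(\varepsilon+\frac{\tau}{\varepsilon e^b}\Big),\qquad
|\E\sgn X_\tau|\le C\exp\Big(-\frac{c\tau}{1+\varepsilon e^b}\Big).
\]
\end{lemma}
\begin{proof}
Let $f$ be $x/\varepsilon$ clipped to $[-1,1]$. Reversibility gives $\E_\pi(f(X_\tau)-f(X_0))^2\le2\tau\int f'^2d\pi\le C\tau e^{-b}/\varepsilon$. Since $f=\sgn$ outside a set of measure at most $\varepsilon$, the first bound follows.

Now let $f$ be any odd function. Split it into odd functions $f_1+f_2$, where $f_1'=f'\mathbf 1_{|x|\le2\varepsilon}$. Cauchy--Schwarz gives $\|f_1\|_\infty^2\le C\varepsilon e^b\int f'^2d\pi$. The Gaussian Poincar\'e inequality gives $\int f_2^2d\pi\le\int f_2'^2d\gamma\le\int f'^2d\pi$. The semigroup preserves odd functions, so it contracts them in $L^2(\pi)$ at rate $c/(1+\varepsilon e^b)$. Applying this to $\sgn$ gives the second bound.
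\end{proof}

\section{Omitted Proofs}
\subsection{A Chaining Estimate for Markov Chains}\label{app:chain}
This subsection is shared by the proofs of Theorems~\ref{thm:main} and~\ref{thm:sgld}.

Fix potentials $V_1,\dots,V_K\in C_b^\infty$ and put $V_0=0$. Write $\pi_k,L_k$ for their Gibbs laws and generators, and $\omega_k=\osc(V_k-V_{k-1})$. Let $P_k$ be a semigroup or resolvent kernel of $L_k$. Let $X_0\sim\gamma,X_1,\dots,X_K$ be a Markov chain with kernels $Q_k$ and marginals $p_k$. Let $\mu_k$ be numbers such that
\[
\E\,\KL\big(Q_k(X_{k-1},\cdot)\,\|\,P_k(X_{k-1},\cdot)\big)\le\mu_k .
\]
Put $F_k=\KL(p_k\|\pi_k)$, so that $F_0=0$. Since $\pi_kP_k=\pi_k$, the chain rule and data processing give
\begin{equation}\label{eq:second}
F_k\le\KL(p_{k-1}\|\pi_k)+\mu_k\le F_{k-1}+\omega_k+\mu_k .
\end{equation}
Hence $\sigma_k:=F_{k-1}-F_k+2\omega_k+2\mu_k$ satisfies $\sigma_k\ge\omega_k+\mu_k$ and $\sum_k\sigma_k\le2\sum_k(\omega_k+\mu_k)$.

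Fix a real $g\in C_b^\infty$ and $\lambda>0$, and define
\[
g_k=Q_{k+1}\cdots Q_Kg,\quad\Delta_k=\E\big(g_k(X_k)-g_{k-1}(X_{k-1})\big)^2,\quad c_k=\sigma_k+\lambda^2\Delta_k,\quad\psi_k=\sqrt{p_k}\,e^{i\lambda g_k}.
\]
As $g_k(X_k)$ is a martingale, $\sum_k\Delta_k\le\|g\|^2_{L^2(p_K)}$. For an integer interval $I$, write $c(I)=\sum_{k\in I}c_k$, and likewise for $\sigma,\omega,\mu,\Delta$.

\begin{lemma}[Quadratic variation]\label{lem:qv}
For every $I=(a,b]$ we have $\|\psi_b-\psi_a\|_2^2\le Cc(I)$.

Suppose further that $\omega((a+1,b])\le1$, which always holds if $b=a+1$. Let $\mathsf P$ be the law of $(X_a,X_b)$, and define
\[
\mathsf R=\pi_b\otimes(P_{a+1}\cdots P_b),\quad\phi_k=\psi_k/\sqrt{\pi_b},\quad\mathsf P'=|\phi_a(x)|^2\mathsf R,\quad\mathsf P''=|\phi_b(y)|^2\mathsf R .
\]
Then
\begin{equation}\label{eq:joint}
H^2(\mathsf P,\mathsf P')+H^2(\mathsf P,\mathsf P'')+\E_{\mathsf R}|\phi_a(X)-\phi_b(Y)|^2\le Cc(I).
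\end{equation}
\end{lemma}
\begin{proof}
We first prove \eqref{eq:joint}. Since $\mathsf P'=p_a\otimes(P_{a+1}\cdots P_b)$, the chain rule gives $H^2(\mathsf P,\mathsf P')\le\KL(\mathsf P\|\mathsf P')\le\mu(I)$. Next,
\[
\E_{\mathsf P}\log\frac{d\mathsf P}{d\mathsf P''}=\KL(\mathsf P\|\mathsf P')+\KL(p_a\|\pi_b)-F_b\le\mu(I)+F_a+\omega(I)-F_b\le\sigma(I).
\]
By Lemma~\ref{lem:comp}, $\mathsf P''$ has mass at most $1+C\omega(I)$. Lemma~\ref{lem:hell}(i) therefore gives $H^2(\mathsf P,\mathsf P'')\le C\sigma(I)$.

Put $e(x,y)=|e^{i\lambda g_a(x)}-e^{i\lambda g_b(y)}|\le2$. Then
\[
|\phi_a(x)-\phi_b(y)|\le\big||\phi_a(x)|-|\phi_b(y)|\big|+|\phi_a(x)|\,e(x,y).
\]
In $L^2(\mathsf R)$ the first term has norm $H(\mathsf P',\mathsf P'')$. The second has norm
\[
\|e\|_{L^2(\mathsf P')}\le\|e\|_{L^2(\mathsf P)}+2H(\mathsf P,\mathsf P')\le\lambda\sqrt{\Delta(I)}+2\sqrt{\mu(I)}.
\]
This proves \eqref{eq:joint}, and Lemma~\ref{lem:comp} then gives $\|\psi_b-\psi_a\|_2^2\le Cc(I)$. If instead $\omega((a+1,b])>1$, then $c(I)>1$, and the same bound holds because $\|\psi_k\|_2=1$.
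\end{proof}

For a real function $h$ with $|h|\le1$, define the area form $\mathcal B(\psi,\psi')=\im\int h\bar\psi\psi'$. It is antisymmetric and satisfies $|\mathcal B(\psi,\psi')|\le\|\psi\|_2\|\psi'\|_2$. We will show that the response $R_k$ of step $k$ to a perturbation $h$ satisfies
\begin{equation}\label{eq:step}
|\lambda R_k+\mathcal B(\psi_{k-1},\psi_k)|\le Cc_k\qquad\text{for every }\lambda>0 .
\end{equation}

\begin{lemma}[Chaining]\label{lem:chain}
If \eqref{eq:step} holds for all $k$ in an interval $I$, then
\begin{equation}\label{eq:local}
\Big|\sum_{k\in I}R_k\Big|\le C\log(2K)\sqrt{(1+\sigma(I))\,\Delta(I)} .
\end{equation}
Let $w_k\ge0$, $w_0=0$ and $\sum_k|w_k-w_{k-1}|\le v$. If \eqref{eq:step} holds whenever $w_k>0$, then
\begin{equation}\label{eq:bv}
\Big|\sum_kw_kR_k\Big|\le Cv\log(2K)\Big(1+\sum_k(\omega_k+\mu_k)\Big)^{1/2}\|g\|_{L^2(p_K)} .
\end{equation}
\end{lemma}
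\begin{proof}
For $a<r<b$, antisymmetry and Lemma~\ref{lem:qv} give
\[
|\mathcal B(\psi_a,\psi_r)+\mathcal B(\psi_r,\psi_b)-\mathcal B(\psi_a,\psi_b)|=|\mathcal B(\psi_r-\psi_a,\psi_b-\psi_r)|\le Cc((a,b]).
\]
Bisect $I=(a,b]$ down to single steps. There are at most $\lceil\log_2K\rceil$ levels, and the errors at each level sum to at most $Cc(I)$. Since $|\mathcal B(\psi_a,\psi_b)|\le1$, \eqref{eq:step} yields
\[
\lambda\Big|\sum_{k\in I}R_k\Big|\le1+C\log(2K)\big(\sigma(I)+\lambda^2\Delta(I)\big).
\]
Optimizing $\lambda$ proves \eqref{eq:local}.

For \eqref{eq:bv}, write $\sum_kw_kR_k=\int_0^\infty\sum_{k:w_k>y}R_k\,dy$ and apply \eqref{eq:local} to each maximal interval of $\{k:w_k>y\}$. The number of these intervals integrates over $y$ to $\sum_k(w_k-w_{k-1})_+\le v$.
\end{proof}

\begin{lemma}[Resolvent steps]\label{lem:res}
Suppose that $Q_k=P_k=(1-\eta_kL_k)^{-1}$ for all $k$, and let $h\in C_b^\infty$ with $|h|\le1$. Let $Q_k^\theta$ be the resolvent for $V_k+\theta h$. Then $R_k=\partial_\theta\int p_{k-1}Q_k^\theta g_k\big|_{\theta=0}$ satisfies \eqref{eq:step}.
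\end{lemma}
\begin{proof}
Drop the index from $\eta,L,\pi$, and put $u=p_k/\pi$ and $\delta=g_k-g_{k-1}$. By definition of the resolvent,
\[
\eta Lg_{k-1}=-\delta,\qquad p_{k-1}/\pi=u-\eta Lu .
\]
The resolvent identity gives $\partial_\theta Q_k^\theta=-\eta Q_k(\nabla h\cdot\nabla)Q_k$ at $\theta=0$. Integrating by parts,
\begin{equation}\label{eq:resp}
R_k=-\eta\int u\,\nabla h\cdot\nabla g_{k-1}\,d\pi=\eta\int h\,\nabla u\cdot\nabla g_{k-1}\,d\pi-\int h\,\delta\,p_k .
\end{equation}
Convexity of $x\log x$ gives
\[
\sigma_k\ge\KL(p_{k-1}\|\pi)-F_k\ge-\eta\int(1+\log u)Lu\,d\pi=\eta\int\frac{|\nabla u|^2}u\,d\pi .
\]
Also,
\[
\Delta_k=\int\big(g_k^2-g_{k-1}^2+\eta L(g_{k-1}^2)\big)p_k=\int\big(\delta^2+2\eta|\nabla g_{k-1}|^2\big)p_k .
\]
By Cauchy--Schwarz, the first term on the right of \eqref{eq:resp} has absolute value at most $\sqrt{\sigma_k\Delta_k}\le c_k/\lambda$.

For the second term, note that $\mathcal B(\psi_{k-1},\psi_k)=\int h\sqrt{p_{k-1}p_k}\,\sin(\lambda\delta)$. Using $|x-\sin x|\le x^2$,
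\[
\Big|\mathcal B(\psi_{k-1},\psi_k)-\lambda\int h\delta p_k\Big|\le H(p_{k-1},p_k)\,\lambda\sqrt{\Delta_k}+\lambda^2\Delta_k .
\]
This is at most $Cc_k$, because $H(p_{k-1},p_k)\le\|\psi_k-\psi_{k-1}\|_2\le C\sqrt{c_k}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Since $\ell\in[0,1]$, we have $\sum_t\osc(V_t-V_{t-1})\le\Omega$. By \eqref{eq:second}, the divergence of $p$ from the last Gibbs law is at most $\Omega$. The last potential also has oscillation at most $\Omega$. This proves \eqref{eq:info}.

For \eqref{eq:stab}, put $v=v_j$. We may assume $v\le1$, because $H\le\sqrt2$.

\emph{Step 1: a bounded number of phases.} Consider two sequences of $J$ potentials, $(V_t)$ and $(V_t')$, run with the same durations. Suppose that each satisfies $\sum_t\osc(V_t-V_{t-1})\le\Omega$, and let $0<\epsilon\le1$. We claim two bounds on the distance between their final laws.

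(a) If $V_t'-V_t=w_th$, where $|h|\le1$ and $w_t\ge0$ has variation at most $\epsilon$, then the distance is at most $C\epsilon\sqrt{1+\Omega}\log(2J/\epsilon)$.

(b) If $\|V_t'-V_t\|_\infty\le\epsilon$ for all $t$, then the distance is at most $C\epsilon\sqrt{J+\Omega}\log(2J/\epsilon)$.

Replace a phase of duration $\tau$ by $M=\lceil J^2/\epsilon^2\rceil$ resolvent steps with $\eta=\tau/M$. This multiplies the duration by the mean $G$ of $M$ independent standard exponentials, and $\E\log^2G\le C/M$. At the start of the phase, the divergence from its Gibbs law is at most $\Omega$ by \eqref{eq:second}. By Lemma~\ref{lem:time}, convexity and contraction, the replacement moves the final law by at most $C\sqrt{\Omega/M}$. Replacing the $J$ phases one at a time costs at most $C\epsilon\sqrt\Omega$ in total.

It remains to compare two resolvent chains with $K=JM$ steps and $\mu_k=0$. Interpolate their potentials linearly in $\theta\in[0,1]$. Every intermediate chain has $\sum_k\omega_k\le\Omega$, and $\partial_\theta\int gp_K^\theta$ is the sum of the responses of the individual steps. In case (a), Lemma~\ref{lem:res} and \eqref{eq:bv} bound this derivative by $C\epsilon\log(2K)\sqrt{1+\Omega}\,\|g\|_{L^2(p_K^\theta)}$. In case (b), apply \eqref{eq:local} to the steps $I_t$ of phase $t$, with $h=(V_t'-V_t)/\epsilon$. The derivative is then at most
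\[
C\epsilon\log(2K)\sum_t\sqrt{(1+\sigma(I_t))\Delta(I_t)}\le C\epsilon\log(2K)\sqrt{J+2\Omega}\,\|g\|_{L^2(p_K^\theta)} .
\]
Both claims follow from Lemma~\ref{lem:hell}(ii).

\emph{Step 2: removing the number of phases.} Let $\Omega_t=\sum_{s\le t}\|w_s-w_{s-1}\|_1$, where $w_s$ is the full weight vector. For an integer $q\ge0$, group the phases by the value of $\lfloor2^q\Omega_t\rfloor$, and give each group the weights of its first phase. Call the result the level-$q$ schedule. It has the following properties.
\begin{itemize}
\item It has at most $2^q(1+\Omega)$ phases, and none of its variations exceeds the original one.
\item The groups at level $q+1$ refine those at level $q$. On any dataset, the potentials of the two levels differ by at most $2^{-q}$ in supremum norm.
\item For large $q$, it is the original schedule.
\end{itemize}
Take $q_0=\lceil2\log_2(1/v)\rceil$. By (b), on either dataset, the distance between the level-$q_0$ law and the true law is at most
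\[
\sum_{q\ge q_0}C2^{-q/2}\sqrt{1+\Omega}\,\log\big(4^{q+1}(1+\Omega)\big)\le Cv\sqrt{1+\Omega}\,\log\Big(2+\frac{1+\Omega}v\Big).
\]
By (a) with $\epsilon=v$ and $h=\ell(\cdot,Z_j')-\ell(\cdot,Z_j)$, the distance between the two level-$q_0$ laws obeys the same bound. The triangle inequality gives \eqref{eq:stab}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:replay}: Upper Bound}\label{app:upper}
\begin{proof}
Condition on the stored indices. An example of task $i$ has weight $0$ before task $i$, and weight $\beta\alpha_i/n\le\beta/(im)$ during it. Afterwards its weight is either $0$ or the decreasing sequence $\beta(1-\alpha_t)/((t-1)m)\le\beta/(im)$. The weight is unimodal, so $v_j$ is at most twice its maximum. Thus
\[
v_j\le\frac{2\beta}{im},\qquad\Omega\le\sum_i\Big(2\beta\alpha_i+\frac{2\beta}i\Big)\le4\beta A .
\]
By \eqref{eq:info}, $I(S;W)\le8\beta A$. For a fixed parameter, the task-averaged empirical risk is sub-Gaussian with variance proxy $1/(4N)$. The Donsker--Varadhan argument of \cite{xu} gives $|\gen|/T\le\sqrt{I(S;W)/(2N)}$, which is the second bound in \eqref{eq:upper}.

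For the third bound, exchange an example with an independent copy, as in \cite{bousquet}. This bounds the gap of task $i$ by the largest total variation distance caused by replacing one of its examples. The right side of \eqref{eq:stab} increases in $v_j$ and $\Omega$, so this distance is at most $C\frac{\beta}{im}\sqrt{\beta A}\log N$. Averaging over $i\in[T]$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:replay}: Lower Bound}
\begin{proof}
The construction has three stages. \emph{Charging} biases about $\beta A$ coordinates toward positive values and locks them behind barriers. \emph{Reading} lets each bias decay at a rate determined by the buffer. A last phase turns on a loss term that measures the resulting correlation.

Put $\Gamma=c_1\beta$ and $\varepsilon=e^{-\Gamma}$, where $c_1$ is a small absolute constant. By the assumption on $\beta$, we may take $\Gamma$ larger than any fixed multiple of $\log N$.

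\emph{Step 1: steering the objective.} Let $t_1<\dots<t_R$ list the powers of two in $[1,T/4]$ for balanced replay, and all integers in $[1,T/4]$ for fixed-ratio replay. In both cases $R\ge cA$. Put $t_{R+1}=\lfloor T/2\rfloor$ and $t_{R+2}=T$. All other tasks get duration zero.

Given functions $\Psi_r$ with $|\Psi_r|\le q$, there are functions $U_i$ with $|U_i|\le3q$ such that
\begin{equation}\label{eq:steer}
\alpha_tU_t+(1-\alpha_t)\bar U_{t-1}=\Psi_r\qquad\text{at }t=t_r,
\end{equation}
where $\bar U_t$ is the mean of $U_1,\dots,U_t$. For balanced replay, put $t_0=0$ and $U_i=(t_r\Psi_r-t_{r-1}\Psi_{r-1})/(t_r-t_{r-1})$ for $t_{r-1}<i\le t_r$. The bound holds because $t_r\ge2t_{r-1}$. For fixed-ratio replay, put $U_1=\Psi_1$ and $U_t=2\Psi-\bar U_{t-1}$, where $\Psi$ is the target at time $t$, or zero if there is none. Then $\bar U_t=(1-2/t)\bar U_{t-1}+(2/t)\Psi$, so $|\bar U_t|\le q$ by induction.

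\emph{Step 2: the loss.} The parameter is $(x_0,x_1,\dots,x_d)$, where $d=R\lfloor\Gamma\rfloor\ge c\beta A$. Split $[d]$ into blocks $J_1,\dots,J_R$ of equal size. Put $\chi_j=\chi(x_j/\varepsilon)$. Let $Y_r$ be the sum of $\chi_j$ over $J_1\cup\dots\cup J_{r-1}$, and let $Y=Y_{R+1}$. Choose the following functions in $C_b^\infty$:
\begin{itemize}
\item $\zeta$, with values in $[0,1]$, equal to $1$ on $[0,5]$ and to $0$ on $[6,\infty)$;
\item $\varsigma$, with values in $[0,1]$, equal to $0$ below $3\sqrt\Gamma$ and to $1$ above $4\sqrt\Gamma$, with $|\varsigma'|\le2/\sqrt\Gamma$;
\item $\Xi$, with $|\Xi|\le C\Gamma$ and $\Xi'=20\sqrt\Gamma$ on $[-25\sqrt\Gamma,25\sqrt\Gamma]$;
\item $s(x)\in[-1,1]^d$, whose $j$th entry depends only on $x_j$ and equals $\sgn x_j$ for $|x_j|\ge\varepsilon$.
\end{itemize}
Apply Step 1 with these targets and durations:
\begin{align*}
\Psi_r&=2\Gamma\zeta(Y_r)Y_r-\textstyle\sum_{j\in J_r}\tanh x_j\quad(r\le R),&&\text{duration }1,\\
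\Psi_{R+1}&=2\Gamma\zeta(Y)Y,&&\text{duration }e^\Gamma,\\
\Psi_{R+2}&=9\Gamma\zeta(Y)Y-\Xi(x_0),&&\text{duration }1 .
\end{align*}
The total duration is at most $2e^\Gamma$.

Let $\mathcal T=\{i:T/4<i<\lfloor T/2\rfloor\}$, so that $|\mathcal T|\ge T/8$. An example of task $i$ is a pair $(i,z)$, where $z\in\{\pm1\}^d$ has independent entries with means $\theta_1,\dots,\theta_d$. Define
\[
\ell(x,(i,z))=\frac12+\frac{U_i(x)}\beta+c_1\mathbf 1_{i\in\mathcal T}\Big[\zeta(Y)\sum_jz_j\chi_j+\varsigma(x_0)f(s(x),z)\Big].
\]
Here $f$ is multilinear in $s$ with values in $[0,1]$. Both $f$ and $\theta$ are chosen in Step 5. Since $|U_i|\le C\Gamma$, we have $\ell\in[0,1]$ when $c_1$ is small.

Let $\bar z$ be the mean of the $N'=m|\mathcal T|\asymp N$ stored examples from $\mathcal T$. During charging, the potential is $\Psi_r$ plus a constant, by \eqref{eq:steer}. In the last two phases it also contains
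\[
a\Big[\zeta(Y)\sum_j\bar z_j\chi_j+\varsigma(x_0)\hat f(s(x))\Big],
\]
where $\hat f$ averages $f$ over these stored examples and $0\le a\le\Gamma$. During reading, $a\ge\Gamma/8$.

\emph{Step 3: reduction to independent coordinates.} Define an \emph{ideal} process for $x_1,\dots,x_d$ by setting $\zeta\equiv1$ and $\varsigma\equiv0$, with the same initial point and noise. Given the data, its coordinates are independent one-dimensional diffusions.

Coordinate $j$ has law $\gamma$ until its block is charged. After charging, its density is at most $e^2\gamma$, because $e^{\tanh}\gamma$ is invariant during that phase. It then faces a barrier $b\chi_j$. The height is $b=2\Gamma$ until reading, $b=2\Gamma+a\bar z_j\in[\Gamma,3\Gamma]$ during reading, and $b\in[8\Gamma,10\Gamma]$ in the last phase.

We exclude three events.

(E1) Some $x_j$ lies in $[-2\varepsilon,2\varepsilon]$ when its barrier appears, at the start of one of the last two phases, or at the final time. Discard the coordinate when this happens. By invariance, the surviving sub-probability law is at most $e^2e^{-b\chi_j}\gamma$ whenever the barrier is present. Hence (E1) has probability at most $Cd\varepsilon$.

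(E2) Before any discard, $\tilde Y$ reaches $5$. Here $\tilde Y$ is $Y_r$ in charging phase $r$, $Y$ during reading, and $8Y$ in the last phase. Without a discard, $\tilde Y$ starts at $0$ and is continuous. At any fixed time, independence and the density bound give
\[
\Pr(\tilde Y\ge4,\text{ no discard so far})\le e^{-4\Gamma}\,\E[e^{\Gamma\tilde Y};\text{ no discard so far}]\le e^{-4\Gamma}(1+C\varepsilon)^d\le2e^{-4\Gamma}.
\]
Let $F$ rise smoothly from $0$ to $1$ on $[4,5]$. The generator applied to $F(\tilde Y)$ is at most $Cd\,\Gamma\varepsilon^{-2}\mathbf 1_{\tilde Y\ge4}$ in absolute value. By Dynkin's formula, (E2) has probability at most $Cd\,\Gamma e^{-\Gamma}$.

(E3) Let $O$ be the stationary Ornstein--Uhlenbeck process with the initial value and noise of $x_0$. The event is that $|O|$ reaches $3\sqrt\Gamma$. Apply Dynkin's formula to a cutoff in $|O|$ that rises on $[2\sqrt\Gamma,3\sqrt\Gamma]$. Since $\gamma(|x|\ge2\sqrt\Gamma)\le2e^{-2\Gamma}$, (E3) has probability at most $Ce^{-\Gamma}$.

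Outside these events, the true process coincides with $O$ and the ideal process until the last phase. In the last phase $Y<1$, so no $x_j$ enters $[-\varepsilon,\varepsilon]$. Thus $s(x)$ is locally constant along the path, and $x_1,\dots,x_d$ still follow the ideal process.

In that phase $y=x_0-O$ starts at $0$ and solves $y'=-y+\Xi'(x_0)-a\hat f\varsigma'(x_0)$. The forcing lies in $[18\sqrt\Gamma,22\sqrt\Gamma]$ as long as $|x_0|\le25\sqrt\Gamma$, and this in turn keeps $x_0$ in that range. At the end, $x_0\ge(18(1-e^{-1})-3)\sqrt\Gamma>4\sqrt\Gamma$.

Let $s\in\{\pm1\}^d$ be the ideal sign vector after reading. We have shown that, outside an event of probability $Cd\,\Gamma e^{-\Gamma}$, the bracket in the definition of $\ell$ equals $f(s,z)$ at the final time. The terms $U_i$ cancel in the gap. For a stored example $z$ from $\mathcal T$ and a fresh example $z'$, it follows that
\begin{equation}\label{eq:ideal}
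\frac{\gen}T=c_1\frac{|\mathcal T|}T\,\E[f(s,z')-f(s,z)]+O(d\,\Gamma e^{-\Gamma}).
\end{equation}
The joint law of $(s,z,z')$ does not depend on $f$.

\emph{Step 4: each sign reads the buffer.} After charging, a coordinate has expected sign equal to an absolute constant $c_0$. We have $c_0>0$ by comparison with the Ornstein--Uhlenbeck process, since the added drift $\tanh'$ is positive. By Lemma~\ref{lem:barrier}, the wait before reading changes the expected sign by at most $CTe^{-\Gamma}$, including discarded mass.

Put $\varphi_j(y)=\E[s_j\mid\bar z_j=y]$. During reading, $\varepsilon e^b\ge1$ and $\tau/(\varepsilon e^b)=e^{-ay}$. The two bounds of Lemma~\ref{lem:barrier} therefore give an absolute $C_0$ such that
\[
\varphi_j(y)\ge\tfrac34c_0\ \text{ if }ay\ge C_0,\qquad\varphi_j(y)\le\tfrac14c_0\ \text{ if }ay\le-C_0 .
\]
Consequently, for every $y$,
\begin{equation}\label{eq:read}
y\big(\varphi_j(y)-c_0/2\big)\ge c_0|y|/4-2C_0/a .
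\end{equation}

\emph{Step 5: the gap.} Let $\kappa=\min\{N',c_2\beta^2\}\ge1$, where $c_2$ is a small absolute constant. Draw the $(1+\theta_j)/2$ independently from $\mathrm{Beta}(\kappa/2,\kappa/2)$. Then $\E\theta_j^2=1/(\kappa+1)$ and $\E\theta_j^4\le3/(\kappa+1)^2$, so $\E|\bar z_j|\ge\E|\theta_j|\ge c/\sqrt\kappa$. Also $\E\bar z_j=0$. By exchangeability of the stored examples and \eqref{eq:read},
\[
u_j:=\E[s_jz_j]=\E[\bar z_j\varphi_j(\bar z_j)]\ge c/\sqrt\kappa,
\]
provided $c_2$ is small enough. Beta conjugacy gives $\E[\theta_j\mid\bar z_j]=(1-\varrho)\bar z_j$, where $\varrho=\kappa/(N'+\kappa)$. Hence $\E[s_jz_j']=(1-\varrho)u_j$.

Each of the vectors $(s_jz_j)_j$ and $(s_jz_j')_j$ has independent $\pm1$ entries. Put $\delta=\frac\varrho d\sum_ju_j\ge c\sqrt\kappa/N$ and $t=\min\{d^{-1/2},(d\delta)^{-1}\}$. The characteristic functions of the two coordinate sums at $t$ are
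\[
\prod_j(\cos t+iu_j\sin t)\qquad\text{and}\qquad\prod_j(\cos t+i(1-\varrho)u_j\sin t).
\]
Both have modulus at least $\cos^dt\ge1/2$. For $u\in[0,1]$, the derivative of $\arctan(u\tan t)$ in $u$ lies in $[t/3,\pi t/2]$. So the two arguments differ by an amount in $[dt\delta/3,\pi/2]$. The total variation distance between the laws of the two vectors is therefore at least $c\,dt\delta=c\min\{1,\sqrt d\,\delta\}$.

Let $f(s,z)$ be the indicator that $(s_jz_j)_j$ lies in an event attaining this distance, oriented so that the fresh example has the larger probability. Extend $f$ multilinearly in $s$. Averaged over $\theta$, the main term of \eqref{eq:ideal} is at least $c\min\{1,\sqrt{d\kappa}/N\}\ge c/N$. The error term is at most half of this, by the assumption on $\beta$. Some fixed $\theta$ does at least as well as the average. Substituting $d\ge c\beta A$ and $\kappa\ge c\min\{N,\beta^2\}$ proves \eqref{eq:lower}.
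\end{proof}

\subsection{Proof of Corollary~\ref{cor:layer}}
\begin{proof}
Let $\mathbf U$ be the sequence of layer-$l$ representation--label pairs of $S$. Given the lower layers $W_{1:l}$, let $P_i$ be the population law of such a pair for task $i$. Let $Q_i$ be the conditional law of a uniformly chosen stored pair of that task. Let $\Pi$ be the product of the $P_i$ over the entries of $\mathbf U$, and let $\widetilde Q$ be the same product with $Q_i$ in place of $P_i$ for $i<T$. The quantities of \cite{gong} are
\[
\mathcal K^{(l)}=\frac1{T-1}\sum_{i<T}\E\KL(Q_i\|P_i),\qquad\mathcal C^{(l)}=\E\KL(P_{\mathbf U|W_{1:l}}\|\widetilde Q),
\]
and $\mathcal S^{(l)}+\mathcal P^{(l)}-\mathcal R^{(l)}=I(\mathbf U;W\mid W_{1:l})$.

By the chain rule, the left side of the corollary equals $\E\KL(P_{\mathbf U|W}\|\Pi)$. Given $W$, these two laws are the images of $P_{S|W}$ and $P_S$ under the same feature map. Data processing bounds the left side by $I(S;W)\le8\beta A$.
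\end{proof}

\subsection{Proof of Theorem~\ref{thm:sgld}}
\begin{proof}
Give example $j$ the loss $\ell(\cdot,Z_j)+\theta h$, where $h=\ell(\cdot,Z_j')-\ell(\cdot,Z_j)$ and $\theta\in[0,1]$. This loss satisfies the same assumptions as $\ell$. For each $\theta$, apply Appendix~\ref{app:chain} with $Q_k$ the SGLD kernel, $V_k=\E\hat V_k$ and $P_k=e^{\eta_kL_k}$.

Fix $k$, drop it from $\eta,V,\hat V$, and write $(X,Y)=(X_{k-1},X_k)$. We have $|\nabla\hat V|\le\sqrt\Lambda$. Unrolling the recursion writes $X$ as a centered Gaussian of covariance at most $2I$ plus a vector of norm at most $\sqrt\Lambda$. Hence
\begin{equation}\label{eq:mom}
\|X\|_{L^4}\le C\sqrt\Lambda,\qquad\|Y-X\|_{L^4}\le C\sqrt{\eta\Lambda}.
\end{equation}

\emph{Step 1: we may take $\mu_k=C\Lambda^4\eta^2$.} Condition on $X=x$. Let $b(y)=-y-\nabla V(y)$, which is $2\Lambda$-Lipschitz. The batch error $\mathsf n=\nabla V(x)-\nabla\hat V(x)$ is centered and satisfies $|\mathsf n|\le2\sqrt\Lambda$.

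On $[0,\eta]$, let $\mathbb Q$ be the law of the path $x_s=x+s(b(x)+\mathsf n)+\sqrt2B_s$. Its endpoint has law $Q_k(x,\cdot)$. Let $\mathbb Q_0$ be the same law with $\mathsf n=0$, and let $\mathbb D$ be the law of the diffusion. With $\mathsf n'$ an independent copy of $\mathsf n$,
\[
\KL(\mathbb Q\|\mathbb Q_0)\le\chi^2(\mathbb Q\|\mathbb Q_0)=\E e^{\eta\,\mathsf n\cdot\mathsf n'/2}-1\le C\Lambda^2\eta^2 .
\]
With $r_s=b(x)-b(x_s)$, Girsanov's formula gives
\[
\E_{\mathbb Q}\log\frac{d\mathbb Q_0}{d\mathbb D}=\int_0^\eta\Big(\tfrac12\E[r_s\cdot\mathsf n]+\tfrac14\E|r_s|^2\Big)ds .
\]
The vector $r_s$ is within $2\Lambda s|\mathsf n|$ of one that is independent of $\mathsf n$, so $|\E[r_s\cdot\mathsf n]|\le C\Lambda^2\eta$. After averaging over $x$, we also have $\E|r_s|^2\le C\Lambda^3\eta$. Adding the two displays gives $\E\KL(\mathbb Q\|\mathbb D)\le C\Lambda^3\eta^2$. Data processing proves the claim.

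\emph{Step 2: the score of one step.} Suppose that $w_{k,j}>0$, since otherwise $Q_k$ does not depend on $\theta$. Write its contribution to $\partial_\theta\E g(W)$ as $w_{k,j}R_k$.

Given $X=x$, write $Y=(1-\eta)x+\sqrt{2\eta}\,\xi$. The density of $\xi$ relative to $\gamma$ is $\rho=\E\rho_\nu$, where
\[
\rho_\nu=e^{\nu\cdot\xi-|\nu|^2/2},\qquad\nu=-\sqrt{\eta/2}\,\nabla\hat V(x).
\]
Put $e=-\sqrt{\eta/2}\,\nabla h(x)$ and $\delta=\sqrt{\eta\Lambda}\le1$, so that $|\nu|,|e|\le2\delta$. Let $\tilde\E$ be expectation over the batch, reweighted by $\hat w_{k,j}/w_{k,j}$. The normalized score $\mathsf S=\partial_\theta\rho/(w_{k,j}\rho)$ satisfies
\[
\rho\,(\mathsf S-e\cdot\xi)=(e\cdot\xi)(\tilde\E\rho_\nu-\rho)-\tilde\E[(e\cdot\nu)\rho_\nu].
\]
In $L^8(\gamma)$, both $e\cdot\xi$ and $\rho_\nu-1$ have norm at most $C\delta$. The right side thus has $L^4(\gamma)$ norm at most $C\delta^2$. Jensen's inequality gives $\|1/\rho\|_{L^2(\gamma)}\le C$, so $\E[(\mathsf S-e\cdot\xi)^2\mid X]\le C\delta^4$.

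Now $e\cdot\xi=-\frac12\nabla h(X)\cdot(Y-X+\eta X)$. Taylor's formula and \eqref{eq:mom} give
\[
\big\|\mathsf S+\tfrac12(h(Y)-h(X))\big\|_{L^2}\le C\Lambda^2\eta\le C\sqrt{c_k}.
\]
Put $D=g_k(Y)-g_{k-1}(X)$ and $\bar h=(h(X)+h(Y))/2$. Both $\mathsf S$ and $D$ are centered given $X$. So $R_k=\E[\mathsf SD]$ and $\E[h(X)D]=0$, and therefore
\begin{equation}\label{eq:score}
\lambda R_k=-\lambda\E[\bar hD]+O(c_k)=-\E[\bar h\sin(\lambda D)]+O(c_k).
\end{equation}

\emph{Step 3: the response is an area.} Use the notation of Lemma~\ref{lem:qv} for $I=\{k\}$. Let $r,r',r''$ be the square roots of the densities of $\mathsf P,\mathsf P',\mathsf P''$ with respect to $\mathsf R$. Then
\[
|r^2-r'r''|\le r\big(|r-r'|+|r-r''|\big)+|r-r'|\,|r-r''| .
\]
By \eqref{eq:joint} and $\E\sin^2(\lambda D)\le c_k$, replacing $r^2$ by $r'r''$ in \eqref{eq:score} costs $O(c_k)$. This gives
\[
-\lambda R_k=\E_{\mathsf R}\big[\bar h\,\im\big(\overline{\phi_{k-1}(X)}\,\phi_k(Y)\big)\big]+O(c_k).
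\]
The law $\mathsf R$ is symmetric, so the same expectation with $\phi_{k-1}(Y)$ in place of $\phi_k(Y)$ vanishes. We may therefore replace $\phi_k$ by $\phi^\circ=\phi_k-\phi_{k-1}$, which has norm $O(\sqrt{c_k})$ in $L^2(\pi_k)$.

By \eqref{eq:joint} and the triangle inequality, $\phi_{k-1}(X)-\phi_{k-1}(Y)$ has norm $O(\sqrt{c_k})$ in $L^2(\mathsf R)$. Replacing $\phi_{k-1}(X)$ by $\phi_{k-1}(Y)$ and integrating out $X$, we obtain
\[
-\lambda R_k=\int\frac{h+P_kh}2\,\im\big(\bar\phi_{k-1}\phi^\circ\big)\,d\pi_k+O(c_k).
\]
The integral differs from $\mathcal B(\psi_{k-1},\psi_k)$ by at most $C\sqrt{c_k}\,\|P_kh-h\|_{L^2(p_{k-1})}$. We have $|L_kh(y)|\le C(\Lambda^2+\sqrt\Lambda|y|)$. The diffusion started at $x$ has mean norm at most $|x|+C\sqrt\Lambda$. So Dynkin's formula and \eqref{eq:mom} give $\|P_kh-h\|_{L^2(p_{k-1})}\le C\Lambda^2\eta\le C\sqrt{c_k}$. This proves \eqref{eq:step}.

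\emph{Step 4: conclusion.} We have $\sum_k\omega_k\le\Omega$ and $\sum_k\mu_k=C\mathcal E$. The Hellinger bound follows from \eqref{eq:bv} and Lemma~\ref{lem:hell}(ii). The divergence bound follows from \eqref{eq:second} and $\osc V_K\le\Omega$. Using these two bounds in Appendix~\ref{app:upper} gives the statement for replay.
\end{proof}

\end{document}
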